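# A Short Convergence Proof for the SAME Algorithm in Hidden Markov Models with Bounded Posterior

Claude

*Autonomous unpublished manuscript*

## Summary

Doucet & Robert (2000) showed that their SAME algorithm for finite-state hidden Markov models, run with a slow enough logarithmic schedule, approaches its tempered target distributions in total variation. We give a short, self-contained proof, with the same schedule and the same conclusion. Its only tools are Doeblin's contraction and the Cauchy–Schwarz inequality. Of the three original assumptions we keep only the first, which amounts to boundedness of the posterior density. No condition on the entropy, or on the number, location or curvature of the maxima, is needed.

*Some key words:* Data augmentation; Doeblin condition; Hidden Markov models; Maximum a posteriori; Simulated annealing.

## 1 Introduction

### 1.1 Background

State augmentation for marginal estimation (SAME) seeks a maximum *a posteriori* (MAP) estimate by running a Gibbs sampler with $\gamma(i)$ copies of the missing data at iteration $i$ (Doucet, Godsill & Robert, 2002). With $n$ copies, the invariant distribution of the parameter is the normalized $n$th power $q_n$ of the posterior density. For hidden Markov models (HMM's), Theorem 1 of Doucet & Robert (2000) states that the law $\mu_i$ of the $i$th iterate satisfies $\|\mu_i-q_{\gamma(i)}\|\to0$ when $\gamma(i)$ grows at a suitable logarithmic rate.

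Their proof, the only one of this theorem known to us, has three parts. A minorization is obtained for the dual chain on the missing data, through Laplace approximations of conjugate normalizing constants and bounds on Gamma functions. The cumulative movement of the targets is then bounded by extending a theorem of Haario & Saksman (1991) and applying another Laplace expansion at the posterior modes. Finally, the two estimates are balanced over a moving window of iterations.

Other annealing schemes for missing data models are studied by Andrieu & Doucet (2000) and Gaetan & Yao (2003). For Metropolis annealing on non-compact spaces, Andrieu, Breyer & Doucet (2001) and Douc, Moulines & Rosenthal (2004) work with drift conditions, and the latter also use Laplace's formula. Rubenthaler, Rydén & Wiktorsson (2006) use a more elementary recursion over single iterations. It requires an objective of bounded oscillation, which a log-posterior on a space of infinite volume cannot be.

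### 1.2 Resolution

Since $\gamma(i)$ is an integer, a logarithmic schedule stays at each value $n$ for exponentially many iterations. This is long enough for the chain to forget its past and come close to $q_n$. It is therefore enough to control the single jump from $q_n$ to $q_{n+1}$, and no rate is needed for it. The moving window and the cumulative bound both disappear.

The size of that jump is controlled by the ratio of consecutive terms of a bounded monotone sequence, so it tends to zero whatever the modes look like. The minorization is also immediate: the parameter is drawn from a normalized product of $n$ densities from a fixed finite family, and each factor can be bounded separately.

The individual tools are known. The contraction argument is Doeblin's. Finiteness of the missing data has been used to study data augmentation by Robert, Celeux & Diebolt (1993) and Rosenthal (1993). Annealing by stages of constant temperature is a familiar device; see Cot & Catoni (1998) and Lecchini-Visintini, Lygeros & Maciejowski (2007), who also prove concentration of tempered densities without smoothness. The expression of the $\chi^2$ distance between tempered distributions through normalizing constants, and the log-convexity of those constants, are standard in the design of cooling schedules (Štefankovič, Vempala & Vigoda, 2009). Our contribution is to show that these elementary facts suffice for the whole theorem.

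### 1.3 Plan

Sections 2 and 3 recall the model and the algorithm. Section 4 states two estimates and the theorem. Section 5 checks the hypotheses for the three examples of Doucet & Robert (2000). The Appendix contains the complete proof.

## 2 Estimation in HMM's

The data $y=y_{1:T}$ are fixed throughout. The hidden path $x=x_{1:T}$ belongs to the finite set $\mathcal X=\{1,\ldots,s\}^T$ and follows a stationary Markov chain with transition matrix $\Pi=(\pi_{jk})$. Given the earlier observations and $x_t=j$, the density of $y_t$ is

$$h_t(y_{1:t})\exp\{\theta_j\cdot\varphi_t(y_{1:t})-\psi_t(\theta_j)\}.$$

The parameter $\theta\in\Theta$ collects the $\theta_j$ and the rows of $\Pi$. These have independent priors, proper conjugate and Dirichlet respectively. Densities are taken with respect to Lebesgue measure $d\theta$ in the free coordinates, and $|A|$ is the measure of a set $A$. Write

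$$g_x(\theta)=p(\theta\mid y,x),\qquad g(\theta)=p(\theta\mid y)=\sum_{x\in\mathcal X}p(x\mid y)\,g_x(\theta). \tag{1}$$

A MAP estimate $\theta_{MAP}$ is a maximizer of $g$.

When every $\pi_{jk}$ is positive and every $\theta_j$ is interior to its domain, the prior density and the completed likelihood of every path are positive. Hence

$$\bigl|\{\theta: g_x(\theta)>0\text{ for all }x\in\mathcal X\}\bigr|>0. \tag{2}$$

The only features of the model that we use are (2) and the finiteness of $\mathcal X$. In particular, the stationary law of $x_1$ may be replaced by any fixed positive initial law.

## 3 State Augmentation for Marginal Estimation

### 3.1 Marginalisation by augmentation

For an integer $n\ge1$, let

$$Z_n=\int g^n\,d\theta,\qquad q_n=g^n/Z_n .$$

We use the same symbol for a density and its distribution. All normalizing constants in this section are positive by (2), and finite under Assumption 1 below.

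For $\mathbf x=(x(1),\ldots,x(n))\in\mathcal X^n$, consider the joint density

$$\frac1{Z_n}\prod_{k=1}^n p\{\theta,x(k)\mid y\}=q_n(\theta)\prod_{k=1}^n p\{x(k)\mid y,\theta\}. \tag{3}$$

Its $\theta$-marginal is $q_n$, and the conditional density of $\theta$ given $\mathbf x$ is

$$q_n(\theta\mid\mathbf x)=\frac{\prod_{k=1}^n g_{x(k)}(\theta)}{\int\prod_{k=1}^n g_{x(k)}(u)\,du}. \tag{4}$$

### 3.2 The SAME algorithm

Start from $\theta^{(0)}\sim\mu_0$. Iteration $i\ge1$ performs two draws, with $n=\gamma(i)$.

1. Draw $x(1),\ldots,x(n)$ independently from $p(x\mid y,\theta^{(i-1)})$.
2. Draw $\theta^{(i)}$ from $q_n(\cdot\mid\mathbf x)$.

Let $K_n$ be the resulting transition kernel on $\Theta$, indexed by the number of copies. The law of $\theta^{(i)}$ is then $\mu_i=\mu_{i-1}K_{\gamma(i)}$. The two draws use the two conditional distributions of (3), so each preserves (3), and

$$q_nK_n=q_n. \tag{5}$$

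## 4 Convergence properties

We normalize the total variation norm $\|\cdot\|$ so that it is the $L^1$ norm for densities. Two probability distributions are then at distance at most 2.

### 4.1 Assumptions

**Assumption 1.** Each $g_x$, $x\in\mathcal X$, is bounded.

As $\mathcal X$ is finite, the $g_x$ have a common bound $C$, and $g\le C$ by (1). Conversely, the weights in (1) are positive, so Assumption 1 holds whenever the posterior density has a finite maximum.

Doucet & Robert (2000) make two further assumptions. Their Assumption 2 asks for finitely many global maxima, all interior and with non-singular Hessian, and their Assumption 3 is an entropy condition. We use neither.

### 4.2 Transition kernels and invariant distributions

Assumption 1 gives two estimates. The first concerns the kernels: there are $M>0$, $\delta\in(0,1)$ and probability measures $\nu_n$ such that

$$K_n(\theta,\cdot)\ge M\delta^n\nu_n(\cdot)\qquad\text{for all }\theta\in\Theta\text{ and all large }n. \tag{6}$$

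This is the condition that defines $\delta$ in the original theorem. Appendix A-1 proves it directly, with explicit constants.

The second, proved in Appendix A-2, concerns the targets:

$$\lim_{n\to\infty}\|q_{n+1}-q_n\|=0. \tag{7}$$

Appendix A-3 combines the two.

**Theorem 1.** *In the model of §2, suppose that Assumption 1 holds. Then (6) holds for some $\delta\in(0,1)$. For every such $\delta$, every $\varepsilon>0$ and every $\gamma_0>0$, the SAME algorithm with schedule*

$$\gamma(i)=\max\left[1,\left\lfloor\frac{\log(i+\gamma_0)}{(1+\varepsilon)\log(1/\delta)}\right\rfloor\right]$$

*satisfies, uniformly in the initial distribution $\mu_0$,*

$$\lim_{i\to\infty}\|\mu_i-q_{\gamma(i)}\|=0. \tag{8}$$

The consequence for optimization follows in Appendix A-4. If $g^*$ is the essential supremum of $g$, then for every $\xi>0$,

$$\lim_{i\to\infty}\Pr\left[\log\{g^*/g(\theta^{(i)})\}<\xi\right]=1. \tag{9}$$

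We have $g^*=g(\theta_{MAP})$ as soon as $g$ is continuous at an interior global maximum. In particular, under the original assumptions (9) is exactly the consequence stated by Doucet & Robert (2000).

## 5 Applications

Doucet & Robert (2000) treat finite Gaussian mixtures, Markov-modulated Poisson processes and switching autoregressions. In each case their Assumption 2 is postulated rather than proved. Theorem 1 removes the need for it.

Indeed, in all three examples $\mathcal X$ is finite and each $g_x$ is positive on the interior of $\Theta$. With the priors chosen there, $g_x$ is at most a constant times a product of factors of three kinds:

- Dirichlet densities whose parameters are at least 1;
- Gamma densities whose shape is at least 1;
- normal-inverse Gamma terms $(\sigma^2)^{-\kappa}\exp\{-(\beta+Q)/(2\sigma^2)\}$, where $\kappa,\beta>0$ and $Q\ge0$ is a quadratic function of the means or regression coefficients.

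Each factor is bounded, so Assumption 1 holds. Thus (8) and (9) hold for these examples under the schedule of Theorem 1. Like the original theorem, this says nothing about the linear schedules used in their numerical experiments.

## Appendix

We first recall Doeblin's contraction. Suppose that a Markov kernel $K$ satisfies $K(\theta,\cdot)\ge\eta\nu$ for all $\theta$, where $\eta\ge0$ and $\nu$ is a probability measure. Then, for probability measures $\mu$ and $\mu'$,

$$\|\mu K-\mu'K\|=\|(\mu-\mu')(K-\eta\nu)\|\le(1-\eta)\|\mu-\mu'\|, \tag{10}$$

because $\mu-\mu'$ has total mass zero and $K-\eta\nu$ is a non-negative kernel of mass $1-\eta$. The case $\eta=0$ applies to every Markov kernel.

### A-1: Minorization condition (6)

By (2) and the finiteness of $\mathcal X$, there is $c\in(0,C)$ such that $A=\{\theta:\min_x g_x(\theta)\ge c\}$ has positive measure. Also $|A|\le1/c$, since each $g_x$ integrates to one.

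The numerator of (4) is at least $c^n$ on $A$. The denominator is at most $C^{n-1}\int g_{x(1)}\,d\theta=C^{n-1}$. Therefore

$$q_n(\cdot\mid\mathbf x)\ge C\,(c/C)^n\,1_A\qquad\text{for all }n\ge1\text{ and }\mathbf x\in\mathcal X^n .$$

Each $K_n(\theta,\cdot)$ is a mixture of these densities and so obeys the same bound. This is (6), with $\delta=c/C$, $M=C|A|$ and $\nu_n$ uniform on $A$. $\square$

### A-2: Derivation of the limit (7)

Put $m_n=Z_{n+1}/Z_n=\int g\,q_n\,d\theta$, so that $0<m_n\le C$. Then $q_{n+1}=g\,q_n/m_n$ and $\int g^2q_n\,d\theta=m_nm_{n+1}$. By the Cauchy–Schwarz inequality,

$$\|q_{n+1}-q_n\|^2=\left(\int\Bigl|\frac g{m_n}-1\Bigr|\,q_n\,d\theta\right)^2\le\int\Bigl(\frac g{m_n}-1\Bigr)^2q_n\,d\theta=\frac{m_{n+1}}{m_n}-1 .$$

In particular $m_{n+1}\ge m_n$. The sequence $(m_n)$ is positive, non-decreasing and bounded, so it has a finite positive limit. The right-hand side therefore tends to zero. $\square$

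### A-3: Proof of Theorem 1

Fix any $M$ and $\delta$ satisfying (6), and put $R=\delta^{-(1+\varepsilon)}$. For $n\ge2$,

$$\gamma(i)=n\iff R^n\le i+\gamma_0<R^{n+1}.$$

For large $n$, the algorithm thus applies $K_n$ for $L_n\ge(R-1)R^n-1$ consecutive iterations, ending at some time $t_n$, and then switches to $K_{n+1}$. Since $\delta R>1$, we have $\delta^nL_n\to\infty$.

By (5), (6) and $L_n$ applications of (10),

$$\|\mu_{t_n}-q_n\|\le2(1-M\delta^n)^{L_n}\le2\exp(-M\delta^nL_n).$$

Now let $i$ be any iteration with $\gamma(i)=n+1$. Then $\mu_i=\mu_{t_n}K_{n+1}^{\,i-t_n}$, and $K_{n+1}$ preserves $q_{n+1}$. By (10) with $\eta=0$ and the triangle inequality,

$$\|\mu_i-q_{\gamma(i)}\|\le\|\mu_{t_n}-q_{n+1}\|\le2\exp(-M\delta^nL_n)+\|q_n-q_{n+1}\|.$$

The right-hand side does not depend on $\mu_0$. As $i\to\infty$ we have $n\to\infty$, and both terms tend to zero, the second by (7). $\square$

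*Remark.* Doucet & Robert (2000) compute their value of $\delta$ from a minorization of the dual kernel on $\mathcal X^n$. Any value obtained in that way is covered as well. Write $K_n=U_nV_n$ for the two draws of §3.2, so that the dual kernel is $V_nU_n$. If $V_nU_n\ge M\delta^n\nu_n$ for a probability measure $\nu_n$ on $\mathcal X^n$, then $K_n^2=U_n(V_nU_n)V_n\ge M\delta^n\,\nu_nV_n$. The proof above then applies with $\lfloor L_n/2\rfloor$ in place of $L_n$ in the bounds.

### A-4: Derivation of the limit (9)

Let $a=e^{-\xi}g^*$ and choose $b\in(a,g^*)$. The set $B=\{g>b\}$ has positive measure, and $Z_n\ge b^n|B|$. Also $\int_{\{g\le a\}}g^n\,d\theta\le a^{n-1}$. With $n=\gamma(i)$, it follows that

$$\Pr\{g(\theta^{(i)})\le a\}\le\frac{a^{n-1}}{b^n|B|}+\|\mu_i-q_n\|,$$

which tends to zero by (8). $\square$
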